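# Point Identification with Invalid Instrumental Variables under Weak Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) that affects the outcome directly usually yields only bounds on the causal effect. Jiang & Kocaoglu (2024) obtain such bounds by limiting the complexity of two hidden variables: the confounder $U$, and a mediator $W$ that carries the direct effect. In this paper, we show that the same graph allows point identification, and we determine exactly when. For $|U|,|W|\ge2$ and an instrument with enough levels, the effect is identified for almost every mechanism if and only if
$$(|X|-1)|U|+|W|<|X||Y|,$$
where $X$ is the treatment and $Y$ is the outcome. No proxy, second instrument, monotonicity or functional form is needed. In this range the exclusion restriction can be verified for almost every mechanism. Violating it can even identify an effect that a valid instrument cannot. When only entropies are bounded, a linear program recovers the effect for randomly perturbed mechanisms, with an error that vanishes as the instrument and outcome alphabets grow.

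## 1. Introduction

Many studies use a randomized variable to learn the effect of a treatment that could not be randomized. Patients are assigned to encouragement programs, applicants to examiners, and defendants to judges. The design makes the instrument $Z$ independent of the confounder (exchangeability). It does not ensure that $Z$ affects $Y$ only through $X$ (exclusion). For example, an encouragement program may change a patient's expectations as well as the drug they take.

This creates two challenges. The causal effect is generally not identified, even if exclusion holds (Balke & Pearl, 1997). Also, the instrumental inequality (Pearl, 1995) can refute exclusion but cannot confirm it.

Jiang & Kocaoglu (2024) approach both challenges by assuming that the hidden variables are simple. They bound the entropy of the confounder by $\theta$, and measure the direct effect by the least entropy $\phi$ of a mediator that can carry it. Given these numbers, they derive an interval for the effect and a necessary condition for validity. This leaves a basic question open: *can simple hidden variables determine the effect, and settle whether the instrument is valid?*

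Our contributions are as follows:

- We find the exact threshold on the hidden cardinalities for generic point identification with an invalid instrument (Theorem 3.2). For a binary treatment it is $|U|+|W|<2|Y|$. The number of joint hidden states can thus be quadratic in $|Y|$, far beyond the range where the outcome mechanism is invertible.
- We give a linear program that approximately recovers the effect under entropy bounds, for randomly perturbed mechanisms (Theorem 4.1). It places no limit on the cardinalities and does not use the values of the bounds.
- We show that exclusion can be verified generically, without knowing the cardinalities (Corollary 4.2). Exchangeability cannot be dropped, but a rank test generically detects its failure (Proposition 4.3).

## 2. Backgrounds

**Notations** We write $\ell=|Z|$, $d=|X|$, $m=|Y|$, $k=|U|$ and $j=|W|$. All are finite, $d,m\ge2$, and every $P(z)$ is positive. Logarithms are in base two. The outcome under an intervention on $X$ and $Z$ is $Y_{x,z}$.

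**Invalid IV Graph** Following Jiang & Kocaoglu (2024, Definition 3.5), we replace the direct edge by $Z\to W\to Y$. The remaining edges are $Z\to X\to Y$ and $X\leftarrow U\to Y$. Thus
$$P(x,y|z)=\sum_{u,w}p(u)\,a_z(x|u)\,r_z(w)\,b(y|x,u,w).\tag{1}$$
Let $\mathcal M(k,j)$ be the set of these models. Zero probabilities are allowed, so it includes models with fewer hidden states. The case $j=1$ is a valid instrument, while $W=Z$ allows any direct effect. The target is
$$Q_{x,z}(y)=P(Y_{x,z}=y)=\sum_{u,w}p(u)\,r_z(w)\,b(y|x,u,w).$$
It gives the direct effect of $Z$, as well as $P(y|do(x))=\sum_zP(z)Q_{x,z}(y)$.

**Weak Confounding** Section 3 limits the cardinalities $k$ and $j$. Section 4.1 limits only entropies.

**Assumption 2.1** (Bounded entropy)**.** $H(U)\le\theta$, and $H(W)\le\phi$ under every distribution of $Z$.

The second condition is stronger than that of Jiang & Kocaoglu, who use only the observed distribution of $Z$. It always holds with $\phi=\log j$.

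**Generic Identification** A statement holds for *almost every model* if, for each positive $p$, it holds for Lebesgue almost every $(a,r,b)$. Equivalently, it holds with probability one when these conditional distributions are independent Dirichlet draws. For complex parameters, *generic* means outside a proper algebraic subset.

## 3. Identification with an Invalid Instrument

### 3.1. The Exact Threshold

**Definition 3.1.** The pair $(k,j)$ is *admissible* if
$$(d-1)k+j<dm\tag{2}$$
and, in the case $j=1$, also $k\le m$.

**Theorem 3.2.**

1. *Let $(k,j)$ be admissible and $\ell>d(m-1)kj$. For almost every model in $\mathcal M(k,j)$, every model in $\mathcal M(k,j)$ with the same observed distribution has the same $Q_{x,z}$ for all $x,z$.*
2. *Let $k\ge2$ and let $(k,j)$ be inadmissible. For every $\ell$ and almost every model, the values of each $P(y|do(x))$ over observationally equivalent models in $\mathcal M(k,j)$ contain an open interval. The same holds for $P(y|do(x))-P(y|do(x'))$ with $x\ne x'$.*

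In part 1 the competing model is arbitrary, and need not share $p$. Hence the sharp bounds under the cardinality constraints reduce to a point.

| | $j=1$ (valid IV) | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $k=2$ | 2 | 3 | 3 | 4 |
| $k=5$ | 5 | 4 | 5 | 5 |
| $k=20$ | 20 | 12 | 12 | 13 |

*Table 1.* The least number of outcome levels for generic identification with a binary treatment.

Table 1 shows that a direct effect can help. With a 20-state confounder, a valid instrument needs 20 outcome levels, while an instrument with a binary hidden pathway needs only 12.

### 3.2. Geometry of the Observed Distributions

For an instrument level $z$, define
$$\pi_x=P(x|z),\qquad c_x=\big(P(u,x|z)-\pi_xp(u)\big)_{u<k},\qquad r=(r_z(w))_{w<j}.$$
Then $\sum_x\pi_x=1$, and exchangeability gives $\sum_xc_x=0$. The vectors $(\pi_x,c_x)$ and $(1,r)$ are invertible linear transforms of $(P(u,x|z))_u$ and $r_z$. So $b$ corresponds to bilinear maps $B_x:\mathbb R^k\times\mathbb R^j\to\mathbb R^{m-1}$ with
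$$(P(x,y|z))_{y<m}=B_x(\pi_x,c_x;1,r),\qquad (Q_{x,z}(y))_{y<m}=B_x(1,0;1,r).\tag{3}$$
For positive $p$, this is an invertible affine change of coordinates from $(a,r,b)$ to $(B,\omega_1,\dots,\omega_\ell)$, where $\omega_z=(\pi,c,r)$.

Now allow complex values, and set
$$\Phi_B(\pi,c,r)=\big(\pi,(B_x(\pi_x,c_x;1,r))_x\big).$$
Let $V_B$ be the Zariski closure of its image. Each instrument level reveals one point of this irreducible variety.

Some changes of coordinates leave $V_B$ unchanged. Let $\Gamma$ be the group of maps $g(\pi,c,r)=(\pi,(\Psi c_x)_x,Gr)$, with $\Psi$ invertible linear and $G$ invertible affine. Define $B\cdot g$ by $\Phi_{B\cdot g}=\Phi_B\circ g$. These changes preserve the target in (3). The next theorem shows that they are the only ambiguity.

**Theorem 3.3.** *Each admissible $(k,j)$ has a dense, Zariski open, $\Gamma$-invariant set $\mathcal O_{k,j}$ of tensors with the following properties.*

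1. *For $B\in\mathcal O_{k,j}$, a generic $\omega$ is the only preimage of $\Phi_B(\omega)$.*
2. *If $B\in\mathcal O_{k,j}$, $B'\in\mathcal O_{k',j'}$ and $V_B=V_{B'}$, then $(k,j)=(k',j')$ and $B'\in B\cdot\Gamma$.*
3. *For generic $B$, every $B'$ of the same size with $V_B\subseteq V_{B'}$ lies in $B\cdot\Gamma$.*

Changing the confounding $c$ traces lines in $V_B$, and so does changing the direct effect $r$. The directions of the first family do not depend on the treatment probabilities $\pi$, while those of the second do. The proof uses this difference to separate the two.

### 3.3. Computing the Effect

When $m\ge kj$, linear algebra suffices. Fix $x$, and write
$$\bar\pi_z=P(X\ne x|z),\qquad P_z^+=(P(x,y|z))_y,\qquad P_z^-=(P(x',y|z))_{x'\ne x,\,y}.$$

> **Algorithm 1** IV Extrapolation
>
> **Input:** $P(X,Y|Z)$; a target $(x,z)$ with $\bar\pi_z>0$; a radius $\Lambda\le\infty$.
>
> **Form the residuals:** for $\lambda\in\mathbb R^\ell$, let
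> $$R_1=\sum_{z'}\lambda_{z'}P^-_{z'}-P^-_z,\qquad R_2=\sum_{z'}\lambda_{z'}\bar\pi_{z'}P^-_{z'}.$$
>
> **Solve:** minimize $\|R_1\|_1+\|R_2\|_1$ subject to $\|\lambda\|_1\le\Lambda$.
>
> **Return:** $\hat Q_{x,z}=\bar\pi_z^{-1}\sum_{z'}\lambda_{z'}\bar\pi_{z'}P^+_{z'}$.

For example, if some level has $P^-_{z'}=P^-_z/2$, then $\lambda_{z'}=4$ and $\lambda_z=-1$ give zero residuals. The output is then $2P^+_{z'}-P^+_z$.

**Proposition 3.4.** *Consider a model in $\mathcal M(k,j)$. If each matrix $[P(x',y|z')]_{z',y}$ with $x'\ne x$ has rank $kj$, and the residuals vanish, then $\hat Q_{x,z}=Q_{x,z}$. If $m\ge kj$, $\ell\ge2(d-1)kj$ and $\Lambda=\infty$, both conditions hold for almost every model.*

Both conditions can be checked from the observed distribution.

## 4. Application to IV Graphs with Unknown Complexity

### 4.1. Recovering the Causal Effect under Entropy Bounds

Assumption 2.1 allows arbitrarily many hidden states, so Theorem 3.2 rules out exact identification at fixed alphabet sizes. Approximate recovery is still possible.

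Start from any baseline $(p,a^0,r,b^0)$ and fix $\sigma\in(0,1]$. Set
$$a_z(\cdot|u)=(1-\sigma)a_z^0(\cdot|u)+\sigma D_{z,u},\qquad b(\cdot|x,u,w)=(1-\sigma)b^0(\cdot|x,u,w)+\sigma D'_{x,u,w},$$
where all $D$ and $D'$ are independent and uniform on their simplices. This perturbation changes neither $H(U)$ nor $H(W)$.

**Theorem 4.1.** *There are constants $C,K_*$, depending only on $d$ and $\sigma$, such that the following holds. Suppose that the baseline satisfies Assumption 2.1, and that $K=\lfloor\min\{\sqrt{\log\ell},m^{1/3}\}\rfloor\ge K_*$. Then, in the perturbed model, Algorithm 1 with $\Lambda=40/\sigma^2$ satisfies*
$$\frac1\ell\sum_z\mathbb E\Big[\bar\pi_z\|\hat Q_{x,z}-Q_{x,z}\|_1\Big]\le\delta:=\frac{C(1+\theta+\phi)}{\log\log K}.$$
*If each output is replaced by a nearest probability vector in $\|\cdot\|_1$, the average without the weight $\bar\pi_z$ is at most $(2+8/\sigma)\sqrt\delta$.*

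Thus, for a uniformly randomized instrument and any fixed $\theta,\phi$, the error in $P(y|do(x))$ tends to zero as $\ell,m\to\infty$. The convergence is uniform over baselines, including those with far more hidden than observed states. The guarantee is in expectation over the perturbation. It does not say that all models within the entropy bounds agree.

### 4.2. Instrumental Variable Verification

**Corollary 4.2.** *Let $\ell\ge(dm)^3$. There is a single function of the observed distribution that returns $k$, $j$ and all $Q_{x,z}$ for almost every model of every admissible size. In particular, it decides whether exclusion holds.*

We next allow the law of $U$ to depend on $z$, so that each $P(u,x|z)$ is an arbitrary joint distribution. We call this the *nonexchangeable model*.

**Proposition 4.3.**

1. *Let $k\ge2$. For all $\ell,m$ and each $(x,y)$, almost every nonexchangeable model is observationally equivalent to another of the same size with a different $P(y|do(x))$.*
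2. *Let $m\ge kj$ and $\ell\ge dkj$. Accept if the column spaces of the $d$ matrices $[P(x,y|z)]_{z,y}$ are linearly dependent, or if those of the matrices $[P(y|x,z)]_{z,y}$ coincide. This test accepts almost every model in $\mathcal M(k,j)$, and rejects almost every nonexchangeable model with $k\ge2$.*

## 5. Related Work

**Information Theoretic Causal Inference** The closest work is Jiang & Kocaoglu (2024), which supplies the graph and the two complexity parameters. It builds on the bounds of Jiang et al. (2023). Finkelstein et al. (2021) introduced the least entropy of a mediator as a measure of edge strength. Kocaoglu et al. (2020) and Compton et al. (2020) use random mechanisms and simple hidden variables to identify graph structure. We use this kind of guarantee for the causal effect itself.

**Identification with Invalid IV** Existing point identification results use other kinds of structure. Kang et al. (2016) require enough valid candidates, and Kolesár et al. (2015) require direct effects uncorrelated with first-stage effects. Bruneel-Zupanc & Beyhum (2024) use a second, excluded variable. Liu et al. (2026) assume a multiplicative treatment model and restrict the direct effect. Schur et al. (2026) show that changes in the outcome mechanism can identify a linear, invariant effect, which is the closest precedent for Table 1. Model (1) allows arbitrary interactions among $X$, $U$ and $W$.

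**Instrumental Variable Verification** The tests of Pearl (1995) and Jiang & Kocaoglu (2024) are necessary conditions. Delbianco (2026) tests exclusion with one instrument using fourth cumulants in a linear model.

**Finite Hidden Variables** Allman et al. (2009, 2015) develop generic identifiability through tensor decompositions. Kuroki & Pearl (2014) and Miao et al. (2018) identify effects using proxies that satisfy rank conditions. Proposition 3.4 puts such a condition on the outcome itself, while Theorem 3.2 needs none. Combining instrument levels linearly to transfer information between treatment arms appears in Han & Xu (2023) for valid instruments. Lemma B.1 adapts a counting argument of Sontag (2002). The use of leave-one-out distances for perturbed mechanisms follows Bhaskara et al. (2014).

## 6. Discussion

In this paper, we determined when a simple confounder and a simple direct pathway identify the causal effect. The number of outcome levels is decisive. When $k,j\ge2$, inequality (2) fails for every binary outcome, so binarizing an outcome can destroy identification.

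Our results concern population distributions and assume that $Z$ is the only parent of $W$ and $Y$ its only child. The threshold (2) is exact, but we do not claim that the required number of instrument levels is optimal. The rate in Theorem 4.1 is very slow and should be read as a consistency result. Efficient computation for $m<kj$ and finite-sample inference remain open.

## A. Proof of Theorem 3.3

We work over $\mathbb C$ and use the standard theorems on constructible sets and fiber dimension. Put
$$A=\Big\{c\in(\mathbb C^{k-1})^d:\sum_xc_x=0\Big\},\qquad \alpha=\dim A=(d-1)(k-1),$$
$$n=\alpha+j-1,\qquad N=d(m-1).$$
Inequality (2) says $n<N$. Admissibility implies
$$(q-1)(k-1)<q(m-1)\quad(1\le q\le d),\qquad k-1\le j(m-1).\tag{4}$$
The first inequality is affine in $q$ and holds at both endpoints. The second is the condition $k\le m$ when $j=1$, and follows from the case $q=2$ when $j\ge2$.

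Define three maps into $\mathbb C^N$:
$$\begin{aligned}
F^\pi(c,r)&=(B_x(\pi_x,c_x;1,r))_x,\\
E(c,r)&=(B_x(0,c_x;1,r))_x,\\
M^\pi(c,\rho)&=(B_x(\pi_x,c_x;0,\rho))_x.
\end{aligned}$$
We call the coordinates indexed by $x$ *arm* $x$. Two elementary facts will be used repeatedly.

**Counting.** Suppose each point of a constructible set $T$ imposes $e$ independent linear equations on $B$, varying algebraically. For generic $B$, the points whose equations hold form a set of dimension at most $\dim T-e$, which is empty if this number is negative. This follows by projecting the incidence variety onto $B$.

**Rank.** For any $k$ and generic linear maps $L_x:\mathbb C^{k-1}\to\mathbb C^{m-1}$,
$$L:A\to\mathbb C^N,\quad c\mapsto(L_xc_x)_x,\quad\text{has rank }\min(\alpha,N).\tag{5}$$
If $k\le m$, it is injective. Otherwise the kernels of the $L_x$ are generic subspaces of dimension $k-m$. The sum map on their direct sum then has a kernel of dimension $\max(0,d(k-m)-(k-1))=\max(0,\alpha-N)$.

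**Lemma A.1.** *For admissible $(k,j)$, a generic $B$ has the following properties.*

- *(a) If $B_x(0,v;\cdot)=0$, then $v=0$.*
- *(b) A generic point is alone in its fiber under $\Phi_B$. If $k\ge2$, the same holds for $E$.*
- *(c) Let $\Omega^\pi$ be the set of limits of $F^\pi(c^i,r^i)/t_i$ along sequences with $t_i\to+\infty$ and $r^i/t_i\to\rho\ne0$. For generic $\pi$, we have $0\notin\Omega^\pi$ and $\Omega^\pi\subseteq\operatorname{Im}M^\pi\cup\Sigma^\pi$, where $\Sigma^\pi$ is a variety of dimension less than $n$.*
- *(d) If $j\ge2$, the set $\bigcup_\pi\operatorname{Im}M^\pi$ has dimension greater than $n$.*
- *(e) For generic $\pi$, the linear map $T^\pi(\tilde r):(s,c)\mapsto(B_x(s\pi_x,c_x;\tilde r))_x$ on $\mathbb C\oplus A$ is injective for all $[\tilde r]\in\mathbb P^{j-1}$ outside a closed set of codimension at least two.*

*Proof.* The rank, emptiness and dimension conditions used below are constructible jointly in $B$ and the point considered. It therefore suffices to fix the point, with all $\pi_x\ne0$, and take $B$ generic.

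(a) The map $v\mapsto B_x(0,v;\cdot)$ is a generic linear map into $\mathbb C^{j(m-1)}$. Apply (4).

(b) Fix $(\pi,c,r)$ and consider $(c',r')\ne(c,r)$ with the same image. Arm $x$ imposes $m-1$ independent equations whenever
$$(\pi_x,c'_x)\otimes(1,r')\ne(\pi_x,c_x)\otimes(1,r).$$
If $r'\ne r$, this holds in every arm, giving $N>n$ equations. If $r'=r$ and $c'$ differs from $c$ in exactly $q$ arms, there are $(q-1)(k-1)$ parameters and $q(m-1)$ equations. Counting and (4) exclude both cases. For $E$, fix $c$ with all $c_x\ne0$ and repeat the argument with $0$ in place of $\pi_x$.

(c) If $j=1$, then $\Omega^\pi$ is empty. Otherwise embed $A$ in $(\mathbb P^{k-1})^d$ by $c\mapsto([\pi_x:c_x])_x$, with closure $\bar A$. The boundary $\bar A\setminus A$ has dimension at most $\alpha-1$.

Let $v\in\Omega^\pi$, and pass to a subsequence along which $c^i\to\xi\in\bar A$. Let $S$ be the set of arms with $|c^i_x|\to\infty$. Then
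$$B_x(\xi_x;0,\rho)=0\quad(x\in S),\qquad v_x=B_x\big(\pi_x,\lim_ic^i_x;0,\rho\big)\quad(x\notin S).$$
The first equation follows on dividing arm $x$ by $|c_x^i|$.

If $v=0$, then $(\xi,[\rho])\in\bar A\times\mathbb P^{j-2}$ satisfies $N$ independent equations. This space has dimension $n-1$, so counting excludes it.

If $S$ is empty, then $v\in\operatorname{Im}M^\pi$. For each nonempty $S$, counting shows that the possible pairs $(\xi,\rho)$ have dimension at most $n-1-|S|(m-1)$. Such a pair determines all but $|S|(m-1)$ coordinates of $v$. These $v$ therefore lie in a variety of dimension at most $n-1$.

(d) We differentiate $(\pi,c,\rho)\mapsto M^\pi(c,\rho)$ at $c=0$, $\rho=e_1$. Put $L_x=B_x(0,\cdot\,;0,e_1)$ and $h_{x,w}=B_x(1,0;0,e_w)$. These are independent coordinates of $B$. The image of the derivative contains:

- the space $L(A)$;
- each $h_{x,1}$ placed in arm $x$ alone, by varying $\pi$ and $\rho_1$;
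- the $j-2$ arbitrary vectors $(\pi_xh_{x,w})_x$ with $2\le w<j$.

By (5), $\mathbb C^N/L(A)$ has dimension $N-\alpha\ge j\ge2$. The arms span this quotient, and by symmetry each has nonzero image for generic $L$. Their images cannot all be the same line. So two different arms contain vectors that are independent in the quotient. Choosing these as the corresponding $h_{x,1}$, and the last $j-2$ vectors generically, gives rank at least $\alpha+j=n+1$.

(e) For $j\ge2$, fix a line in $\mathbb P^{j-1}$ and count pairs $([s:c],[\tilde r])$ with $[\tilde r]$ on it. Those with $s\ne0$ have dimension $\alpha+1\le n$ and impose $N$ equations. Those with $s=0$ and exactly $q$ nonzero arms have dimension $(q-1)(k-1)$ and impose $q(m-1)$ equations. So the closed set where injectivity fails misses the line, and hence contains no hypersurface. For $j=1$, use the same count with a point in place of the line. ∎

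Let $\mathcal O_{k,j}$ be the union of the $\Gamma$-translates of a dense open set on which Lemma A.1 holds. Part 1 of the theorem is property (b).

**Proof of part 2.** The claim is invariant under $\Gamma$, so assume that both tensors satisfy Lemma A.1. Primes denote objects attached to $B'$. By (b), both parametrizations are birational onto $V_B$. Hence $n=n'$, and for generic $\pi$ there is a birational map $(c',r')\mapsto(c,r)$ with
$$F^\pi(c,r)=F'^\pi(c',r').$$

*Step 1: $r$ is affine in each of $c'$ and $r'$.* Since $0\notin\Omega^\pi$, there is a constant $C$ with $|r|\le C(1+|F^\pi(c,r)|)$ everywhere. Otherwise a violating sequence with $t_i=|r^i|$ would put $0$ in $\Omega^\pi$. Thus the rational map $r(c',r')$ satisfies
$$|r(c',r')|\le C'(1+|c'|)(1+|r'|).$$
A locally bounded rational function on complex affine space is a polynomial. The bound shows that its degree in each argument is at most one.

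*Step 2: $r$ does not depend on $c'$.* Write $r=G_\pi(r')+\rho_\pi(c',r')$, with $\rho_\pi$ linear in $c'$. Suppose that $\rho_\pi\not\equiv0$ for a Zariski dense set of $\pi$. Then $k',j\ge2$.

For such a $\pi$ and generic $(c',r')$, follow the line $(tc',r')$ as $t\to+\infty$. Along it, $r/t\to\rho_\pi(c',r')\ne0$ and $F^\pi/t\to E'(c',r')$. So $E'(c',r')\in\Omega^\pi$.

By (b), $\overline{\operatorname{Im}E'}$ is irreducible of dimension $n$. By (c), it lies in $\overline{\operatorname{Im}M^\pi}$, which is irreducible of dimension at most $n$. The two are therefore equal. But $E'$ does not depend on $\pi$. By density, every $\operatorname{Im}M^\pi$ lies in this one variety of dimension $n$, contradicting (d).

Hence $r=G_\pi(r')$ is affine for generic $\pi$. By symmetry its inverse exists and is affine. So $j=j'$, and then $k=k'$.

*Step 3: $c$ does not depend on $r'$.* Let $\tilde G$ be the linear map with $\tilde G(1,r')=(1,G_\pi r')$. For generic $\tilde r$, the image of $T'^\pi(\tilde r)$ lies in that of $T^\pi(\tilde G\tilde r)$. Therefore
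$$T'^\pi(\tilde r)=T^\pi(\tilde G\tilde r)\,\psi(\tilde r)$$
for a matrix $\psi$ of rational functions on $\mathbb P^{j-1}$. By Cramer's rule and (e), $\psi$ is regular outside codimension two. A nonconstant rational function on projective space has a hypersurface of poles, so $\psi$ is constant. Since $(1,c)=\psi\,(1,c')$, we obtain
$$F^\pi(\Psi_\pi c'+\tau_\pi,G_\pi r')=F'^\pi(c',r'),\tag{6}$$
with $\Psi_\pi\in GL(A)$ and $\tau_\pi\in A$.

*Step 4: the change of coordinates lies in $\Gamma$.* If $k=1$, divide arm $x$ of (6) by $\pi_x$ to get $B'\in B\cdot\Gamma$.

Let $k\ge2$. The part of (6) that is linear in $c'$ reads $E(\Psi_\pi c',G_\pi r')=E'(c',r')$. By (b), the pair $(\Psi_\pi,G_\pi)=(\Psi,G)$ does not depend on $\pi$. By (a), $c'_x=0$ implies $(\Psi c')_x=0$, so $(\Psi c')_x=\Psi_xc'_x$ for some matrices $\Psi_x$. Take $c'$ equal to $v$ and $-v$ in two arms and zero elsewhere. Since $\Psi c'\in A$, all the $\Psi_x$ are equal.

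Finally, put $c'=0$ in (6):
$$B_x(0,\tau_{\pi,x}/\pi_x;1,Gr')=B'_x(1,0;1,r')-B_x(1,0;1,Gr').$$
The right side does not depend on $\pi$. By (a), $\tau_{\pi,x}=\pi_x\gamma_x$ for fixed vectors $\gamma_x$. Since $\sum_x\pi_x\gamma_x=0$ for generic $\pi$, every $\gamma_x$ is zero. Thus $B'\in B\cdot\Gamma$.

**Proof of part 3.** The space of tensors has dimension $Nkj$. Consider
$$\mathcal R=\{(B,B'):B\in\mathcal O_{k,j},\ B'\notin\mathcal O_{k,j},\ V_B\subseteq V_{B'}\}.$$
For these pairs, dimension and irreducibility force $V_B=V_{B'}$. The condition is thus equivalent to $\dim(\operatorname{Im}\Phi_B\cap\operatorname{Im}\Phi_{B'})=d-1+n$, so $\mathcal R$ is constructible.

By part 2, the fiber over any $B'$ lies in one orbit. Hence $\dim\mathcal R\le Nkj-1+\dim\Gamma$.

A nonempty fiber over $B$ contains a whole orbit $B'\cdot\Gamma$. Here $\Phi_{B'}$ is generically finite and $\Gamma$ acts faithfully on its domain. So the stabilizer of $B'$ embeds in the automorphism group of a finite field extension, and is finite. The fiber therefore has dimension at least $\dim\Gamma$.

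It follows that the projection of $\mathcal R$ onto $B$ has dimension at most $Nkj-1$. For generic $B$, every competitor lies in $\mathcal O_{k,j}$, and part 2 applies. ∎

## B. Proof of Theorem 3.2 and Corollary 4.2

**Lemma B.1.** *Fix $B$ and a size $(k',j')$, and let $\ell>Nk'j'$. For generic $\omega_1,\dots,\omega_\ell$, every $B'$ of that size with $\Phi_B(\omega_z)\in\operatorname{Im}\Phi_{B'}$ for all $z$ satisfies $V_B\subseteq V_{B'}$.*

*Proof.* Let $s=d-1+n$ and $S_{B'}=\Phi_B^{-1}(\operatorname{Im}\Phi_{B'})$. If $S_{B'}$ is dense, then $V_B\subseteq V_{B'}$. Consider the tuples $(B',\omega_1,\dots,\omega_\ell)$ for which $S_{B'}$ is not dense and contains every $\omega_z$. They form a constructible set of dimension at most $Nk'j'+\ell(s-1)<\ell s$. Its projection misses a generic $(\omega_1,\dots,\omega_\ell)$. ∎

**Proof of part 1.** Take $B$ generic, and then $\omega_1,\dots,\omega_\ell$ generic. Let $(B',\omega'_1,\dots,\omega'_\ell)$ be any model with the same observed distribution. Lemma B.1 and Theorem 3.3 give $B'=B\cdot g$ and then $g\omega'_z=\omega_z$. In particular $Gr'_z=r_z$, so
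$$B'_x(1,0;1,r'_z)=B_x(1,0;1,r_z).$$
By (3), the targets agree.

Proper complex subvarieties meet real space in null sets. The set of models for which the conclusion fails is semialgebraic, hence measurable. Fubini's theorem shows that it is null.

**Proof of part 2.** Up to an additive constant, each quantity in the statement has the form
$$\tau=\sum_zP(z)\sum_x\langle f_x,B_x(1,0;1,r_z)\rangle,\qquad f\ne0.$$
Almost every model is interior, so small real changes of its coordinates remain valid models.

*Case $n\ge N$.* At $c=0$, $r=0$, the derivative of $F^\pi$ consists of a map of the form (5) and $j-1$ arbitrary columns. It therefore has rank $N$ for generic $B$. So the map $P$ from $(B,\omega_1,\dots,\omega_\ell)$ to the observed distributions is a submersion on the nonempty Zariski open set where $\Phi_B$ is a submersion at each $\omega_z$.

Choose a real point of this set at which all $\omega_z$ equal one $(\pi,c,r)$, with every $c_x\ne0$. Suppose the derivative of $\tau$ were a linear combination of the derivatives of the coordinates of $P$ there. Varying $B_x$ alone would give
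$$f_x\otimes(1,0)=\xi_x\otimes(\pi_x,c_x)$$
for some vector $\xi_x$. Since $c_x\ne0$, this forces $\xi_x=0$ and $f_x=0$ for all $x$, a contradiction.

Thus $(P,\tau)$ is a submersion at one point. Being polynomial, it is a submersion almost everywhere. At such points $\tau$ ranges over an open interval with $P$ fixed.

*Case $j=1$ and $k>m$.* Write $B_x(\pi_x,c_x;1)=\pi_xh_x+L_xc_x$. Choose $x$ with $f_x\ne0$, an arm $x'\ne x$, and $0\ne\gamma\in\ker L_{x'}$. Almost surely $\langle f_x,L_x\gamma\rangle\ne0$.

At every level, add $t\pi_x\gamma$ to $c_{x'}$ and subtract it from $c_x$. Also add $tL_x\gamma$ to $h_x$. The observed distribution is unchanged, while $\tau$ changes by $t\langle f_x,L_x\gamma\rangle$. ∎

**Proof of Corollary 4.2.** Admissible sizes satisfy $k+j<dm$. So there are finitely many, and each has $Nkj<(dm)^3\le\ell$.

In each size, keep the models for which $B\in\mathcal O_{k,j}$, each $\omega_z$ is alone in its fiber, and Lemma B.1 holds against every admissible size. This discards a null set.

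If two remaining models have the same observed distribution, then $V_B\subseteq V_{B'}\subseteq V_B$. By Theorem 3.3, their sizes agree, and their targets agree as in part 1. This defines the required function. ∎

## C. Proof of Proposition 3.4

For $x'\ne x$, let $C_z(x',u,w)=p(u)a_z(x'|u)r_z(w)$. Define the hidden residuals
$$e_1=\sum_{z'}\lambda_{z'}C_{z'}-C_z,\qquad e_2=\sum_{z'}\lambda_{z'}\bar\pi_{z'}C_{z'}.$$
By (1),
$$R_i(x',\cdot)=\sum_{u,w}e_i(x',u,w)\,b(\cdot|x',u,w).\tag{7}$$
Put $\bar b(\cdot|w)=\sum_up(u)b(\cdot|x,u,w)$. For every level $z'$, with sums over $x'\ne x$, $u$ and $w$,
$$P^+_{z'}=Q_{x,z'}-\sum C_{z'}(x',u,w)\,b(\cdot|x,u,w),\qquad \bar\pi_{z'}Q_{x,z'}=\sum C_{z'}(x',u,w)\,\bar b(\cdot|w).$$
Multiply the first identity by $\lambda_{z'}\bar\pi_{z'}$, sum over $z'$, and use the second. This gives
$$\bar\pi_z(\hat Q_{x,z}-Q_{x,z})=\sum e_1(x',u,w)\,\bar b(\cdot|w)-\sum e_2(x',u,w)\,b(\cdot|x,u,w).$$
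Consequently, for every $\lambda$,
$$\bar\pi_z\|\hat Q_{x,z}-Q_{x,z}\|_1\le\|e_1\|_1+\|e_2\|_1.\tag{8}$$

Under the rank condition, the $kj$ vectors $b(\cdot|x',u,w)$ are linearly independent for each $x'\ne x$. Zero residuals and (7) give $e_1=e_2=0$, and (8) proves the first claim.

For the second claim, view the coordinates of $(C_z,\bar\pi_zC_z)$ as polynomials in $r_z$ and the free variables $a_z(x'|u)$, $x'\ne x$. The coordinates within each half are linearly independent. The two halves are homogeneous in $a_z$ of degrees one and two, so all $2(d-1)kj$ coordinates are independent.

Their values at that many generic levels therefore span the whole space, so some $\lambda$ has $e_1=e_2=0$. When $m\ge kj$, the outcome vectors are also generically independent, and the rank condition follows. ∎

## D. Proof of Theorem 4.1

Implied constants depend only on $d$ and $\sigma$. We use the notation of Appendix C.

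*Step 1: tails.* Let $q$ maximize entropy over the convex hull of the $r_z$. Its support contains that of every $r_z$, since otherwise the derivative toward $r_z$ would be $+\infty$. Optimality gives
$$\sum_wr_z(w)\log\frac1{q(w)}\le H(q)\le\phi\qquad\text{for all }z.$$
Order the states by decreasing $p$ and $q$, so that $p(u)\le1/u$ and $q(w)\le1/w$. For every integer $s\ge2$, Markov's inequality gives
$$t(s):=P(U>s)+\max_zP(W>s|z)\le\frac{\theta+\phi}{\log s}.\tag{9}$$

*Step 2: six mechanisms suffice.* Fix $z$. For a treatment mechanism $a$ and a mediator law $r$, let $J(a,r)$ be the corresponding pair $(C,\bar\pi C)$. It is a polynomial of degree at most two in $a$.

Let $\tilde a$ be the equal mixture of $a_z$ and the mechanism that always assigns $x$. Then
$$4J(\tilde a,r_z)-J(a_z,r_z)=(C_z,0).$$
For $a\in\{\tilde a,a_z\}$, extrapolate $s\mapsto J((1-s)a^0_z+sa,r_z)$ from $s=0,\sigma/2,\sigma$ to $s=1$. The Lagrange coefficients have total absolute value at most $8/\sigma^2$. For $s\le\sigma$,
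$$(1-s)a_z^0+sa=(1-\sigma)a_z^0+\sigma\big[(1-s/\sigma)a_z^0+(s/\sigma)a\big],$$
and the bracket is a valid mechanism. Hence
$$(C_z,0)=\sum_{i=1}^6\mu_i\,J\big((1-\sigma)a_z^0+\sigma D^{(i)},r_z\big),\qquad\|\mu\|_1\le\Lambda.\tag{10}$$
The mechanisms $D^{(i)}$ depend only on the baseline and on $(D_{z,u})_u$.

*Step 3: other levels approximate these mechanisms.* Group the levels by rounding $a_z^0(\cdot|u)$ and $r_z(w)$, for $u,w\le K$, down to multiples of $K^{-2}$. Since $K\le\sqrt{\log\ell}$, there are at most $(K^2+1)^{(d+1)K}=\ell^{o(1)}$ groups. All but a fraction $\ell^{-1/2+o(1)}$ of the levels lie in groups of size at least $\sqrt\ell$.

Suppose $z$ is in such a group, and condition on $(D_{z,u})_u$. Let $\Delta$ be the treatment simplex. For each $i$, every other level $z'$ in the group independently satisfies
$$D_{z',u}\in(1-1/K)D^{(i)}(\cdot|u)+\Delta/K\qquad\text{for all }u\le K$$
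with probability at least $K^{-(d-1)K}=\ell^{-o(1)}$. So, except with probability $6\exp(-\ell^{1/2-o(1)})$, each $i$ has such a level $z_i$.

The map $J$ is $3$-Lipschitz into $\|\cdot\|_1$ for the distance
$$\sum_up(u)\|a(\cdot|u)-a'(\cdot|u)\|_1+\|r-r'\|_1.$$
In this distance, $(a_{z_i},r_{z_i})$ is within $O(\eta)$ of the $i$th argument in (10), where $\eta=t(K)+1/K$. Placing weight $\mu_i$ on $z_i$ gives a feasible $\lambda$ with $\|e_1\|_1+\|e_2\|_1=O(\eta)$. By (7), the minimizer in Algorithm 1 satisfies
$$\|R_1\|_1+\|R_2\|_1=O(\eta).\tag{11}$$

*Step 4: the outcome separates the likely states.* We claim that, except with probability $O(1/K)$, the following holds for every $x'$. Each vector $b(\cdot|x',u,w)$ with $u,w\le K$ is at $\|\cdot\|_1$-distance at least $\sigma/8$ from the span of the other such vectors.

Condition on the other vectors. Failure puts $D'_{x',u,w}$ within $1/8$ of a fixed affine space of dimension less than $K^2$. The part of that space within $1/8$ of the simplex has diameter less than $4$. By the usual volume bound, it has a $1/8$-net of at most $65^{K^2}$ points.

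A uniform point of the simplex falls in a given ball of radius $1/4$ with probability at most $2^{1-m}$. Indeed, its first $m-1$ coordinates have density at most $(m-1)!$, and the projected ball has volume $2^{1-m}/(m-1)!$. The total failure probability is at most $dK^265^{K^2}2^{1-m}$, which is $O(1/K)$ because $m\ge K^3$.

*Step 5: conclusion.* Assume the events of Steps 3 and 4, and let $e_1,e_2$ belong to the minimizer. For every $s$, each $e_i$ has absolute mass at most $(\Lambda+1)t(s)$ outside $\{u,w\le s\}$. By (7), (11) and Step 4, for $u,w\le K$,
$$\frac\sigma8|e_i(x',u,w)|\le\|R_i\|_1+(\Lambda+1)t(K)=O(\eta).$$
Thus $\|e_i\|_1=O(t(s)+s^2\eta)$ for every $2\le s\le K$. Take $s=\lceil(\log K)^{1/4}\rceil$. By (8) and (9),
$$\bar\pi_z\|\hat Q_{x,z}-Q_{x,z}\|_1=O\Big(\frac{1+\theta+\phi}{\log\log K}\Big).$$
The excluded levels and events have total weight $O(1/K)$. On them, (8) is at most $2\Lambda+1$. This proves the first bound.

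Projection onto the simplex at most doubles the error, and makes it at most $2$. If $\bar\pi_z<\epsilon$, the states with $1-D_{z,u}(x)<2\epsilon/\sigma$ have $p$-mass at least $1/2$. Their expected mass is at most $2\epsilon/\sigma$, so this event has probability at most $4\epsilon/\sigma$. The unweighted average error is therefore at most $2\delta/\epsilon+8\epsilon/\sigma$. Take $\epsilon=\sqrt\delta$. ∎

## E. Proof of Proposition 4.3

For part 1, exchange the labels $u=1,2$ in arm $x$ only, both in $P(u,x|z)$ and in $b(\cdot|x,u,w)$. The observed distribution is unchanged. The value of $P(y|do(x))$ changes by
$$\sum_{z,w}P(z)r_z(w)\big[P(U{=}1,X{\ne}x|z)-P(U{=}2,X{\ne}x|z)\big]\big[b(y|x,2,w)-b(y|x,1,w)\big],$$
which is a nonzero polynomial in the parameters.

For part 2, $m\ge kj$ makes the outcome vectors in each arm generically independent. The column space of $[P(x,y|z)]$ is then spanned by the vectors $(P(u,x|z)r_z(w))_z$.

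In $\mathcal M(k,j)$ with $k\ge2$, this space contains $(P(U{=}1,x|z)-p(1)P(x|z))_z$. These $d$ vectors are generically nonzero and sum to zero, so the test accepts. If $k=1$, every $[P(y|x,z)]$ has column space spanned by the vectors $(r_z(w))_z$, and the test again accepts.

In the nonexchangeable model, the $dkj$ functions $P(u,x|z)r_z(w)$ of the parameters of a level are linearly independent. Their values at $\ell\ge dkj$ generic levels are therefore independent, and the first condition fails. If $k\ge2$ and $x'\ne x$, then $P(U{=}1|x',z)$ is a free parameter that does not enter the $kj$ functions $P(u|x,z)r_z(w)$. Its vector of values lies in the column space of $[P(y|x',z)]$, but generically not in that of $[P(y|x,z)]$. So the second condition fails as well. ∎
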